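# The Price of Joint Differential Privacy for Peak Load in Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much peak load does joint differential privacy cost when ε is tiny, or even zero? We answer this question, up to an additive constant in the approximation ratio, for vehicles that are each plugged in for one interval with a constant rate limit. Let $T$ be the horizon, $P^*$ the optimal peak, $E_{\max}$ the bound on individual demand, and $b=\epsilon P^*/E_{\max}$. For $P^*\ge E_{\max}$, the best worst-case ratio of expected peak to $P^*$ under pure ε-joint differential privacy is**

$$\log_2\Big(1+\frac{\ln(1+bT)}{b}\Big)\pm O(1).$$

**The price is thus logarithmic in $1/\epsilon$, and doubly logarithmic in $T$ for fixed $b>0$. At $\epsilon=0$ it lies between $\log_2T-1$ and $\log_2T+2$. The mechanism runs in polynomial time and protects each user's entire specification. The lower bound holds even if only the energy demands are private.**

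## I. Introduction

A mediator who schedules electric vehicles (EVs) lowers the peak load by adapting each vehicle's charging to the needs of the others. Joint differential privacy [13] restricts exactly this adaptation. Han, Topcu and Pappas [7] use the restriction to discourage misreporting. Their bound on a user's gain from manipulation contains a term proportional to $n\epsilon$, where $n$ is the number of users, while their bound on suboptimality is proportional to $(n\epsilon)^{-1/4}$. For a fixed tariff, the first vanishes only when the second diverges.

This raises the question of what a mediator can still achieve as $\epsilon\to0$. The question is meaningful because privacy is only *joint*: even at $\epsilon=0$, a user's profile may depend arbitrarily on that user's own demand. We study it for the peak load, one of the objectives proposed in [7].

Other work on private allocation treats general resources. The capacity requirements or constraint violations for matching [9], convex programming [10] and packing [11] grow at least linearly in $1/\epsilon$. So does the capacity, of order $\log(\text{number of vertices})/\epsilon$, in recent work on locally decoded matchings [5]. Even an additive error of $E_{\max}\ln T/\epsilon$ would give only the ratio $1+(\ln T)/b$ in our problem. Approximation ratios as a function of ε have been studied for constraint satisfaction [4], but we know of no such result for scheduling.

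At $\epsilon=0$ the problem resembles oblivious routing [14]. The familiar uncoordinated rule spreads each demand evenly over its window. This is the Average Rate rule of speed scaling [16], studied for EVs in [15]. It turns out to be suboptimal for the peak, even among uncoordinated rules.

*Contribution:* For interval windows with constant rate limits, we prove two matching results. Theorem 6 gives the lower bound in the abstract, for optimal peaks of at least $E_{\max}$ and under the adjacency relation of [7]. Theorem 14 attains it, up to an additive constant, on every instance and without knowledge of $P^*$. When $b\ll\ln T$, the ratio is the logarithm of the one obtained from an additive error $E_{\max}\ln T/\epsilon$. Our additive constant for $\epsilon>0$ is large, so that part of the upper bound is of asymptotic interest. The constants for $\epsilon=0$ are small.

*Paper organization:* Section II describes the model. Section III proves the lower bound. Section IV constructs the mechanism and discusses the resulting tradeoff.

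## II. Jointly private peak minimization

### A. Notation

Intervals are sets of consecutive integers, and $(u,v]=\{u+1,\dots,v\}$. A *dyadic* interval has the form $(j2^k,(j+1)2^k]$. We write $\mathbf 1_I$ for the indicator vector of $I$, $\preceq$ for entrywise inequality, and $z^+=\max\{z,0\}$. The distribution $\mathrm{Lap}(\sigma)$ has density $e^{-|w|/\sigma}/(2\sigma)$.

### B. Charging with plug-in windows

There are $T$ slots. As in [7], user $i$ must receive a profile in

$$\mathcal C_i=\{r_i\in\mathbb R^T:\ 0\preceq r_i\preceq\bar r_i,\ \mathbf 1^Tr_i=E_i\}.$$

**Assumption 1** (Plug-in windows). *For each $i$, we have $\bar r_i=\rho_i\mathbf 1_{I_i}$ for an interval $I_i\subseteq(0,T]$ and a rate $\rho_i>0$. The demand satisfies $0\le E_i\le\min\{E_{\max},\rho_i|I_i|\}$.*

The *peak* of a schedule $r$ is $\|\sum_ir_i\|_\infty$, and $P^*$ is its minimum over feasible schedules. A mechanism must always return a feasible schedule. From now on we choose units so that $E_{\max}=1$, and we put

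$$\Lambda(b)=\frac{\ln(1+bT)}{b}\quad(b>0),\qquad \Lambda(0)=T.$$

Note that $\Lambda(b)\le T$.

### C. Joint differential privacy

**Definition 2** (Joint differential privacy [13]). Let $\epsilon\ge0$. A mechanism $M$ is ε-jointly differentially private (ε-JDP) if

$$\mathbb P(M_{-i}(D)\in\mathcal R)\le e^\epsilon\,\mathbb P(M_{-i}(D')\in\mathcal R)$$

for every user $i$, every measurable $\mathcal R$, and all inputs $D,D'$ adjacent at $i$. Here $M_{-i}$ lists the profiles of all users other than $i$. Under *energy adjacency*, the relation used in [7], only $E_i$ may differ, and all windows and rates are public. Under *full adjacency*, the whole triple $(I_i,\rho_i,E_i)$ may differ.

We use three standard facts.

- Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to a vector of $\ell_1$-sensitivity $\Delta$ is ε-differentially private [6].
- Privacy parameters add under adaptive composition [6].
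- If each profile is a function of that user's own specification and one common ε-differentially private message, then the mechanism is ε-JDP. This is the billboard lemma [9].

## III. A lower bound on the peak

We build instances whose optimal load is at most $P$ everywhere, but in which many windows share one hidden slot. Two lemmas analyze a single such configuration. The theorem at the end of the section combines many of them.

### A. Stars

Fix $P\ge1$, and let $b=\epsilon P$ and $\nu=\lceil P\rceil\le2P$. In this section, a *window* is an interval in $(0,T]$ whose length is a power of two, possibly one. The fleet has a group of $\nu$ users of rate $1$ for every window.

In an *active* group each user demands $P/\nu$, and in an inactive group each demands zero. A set $\mathcal A$ of active windows therefore specifies an input. We measure loads in units of $P$, so an active group has total demand one.

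Fix a mechanism that is ε-JDP under energy adjacency. Let $f\ge0$ depend only on the profiles of groups outside the symmetric difference $\mathcal A\triangle\mathcal A'$. Changing one user at a time gives

$$\mathbb E_{\mathcal A}f\ \ge\ e^{-2b|\mathcal A\triangle\mathcal A'|}\,\mathbb E_{\mathcal A'}f.\tag{1}$$

**Lemma 3.** *If all active windows contain a slot $x$, and $\{x\}$ is active, then $P^*=P$.*

*Proof:* The group of $\{x\}$ forces $P^*\ge P$. Let each other active group charge entirely in the slot of its window farthest from $x$. For a window of length $2^k$, this slot is at distance in $[2^{k-1},2^k)$ from $x$. The slot therefore determines $k$, and hence the window. No two groups use the same slot. ■

**Definition 4** (Star). Let $G$ be an interval of length $2^K$, where $K\ge1$. The *star* in $G$ with center $x\in G$ consists of the windows that contain $x$ and are proper subsets of $G$. A *random star* has a uniformly distributed center.

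### B. A private mediator overloads the center

Applying (1) directly to two stars would lose too much. Instead, we reveal the center by repeated halving, as online adversaries do [1], and introduce two new window lengths at each halving.

**Lemma 5.** *Activate a fixed set of windows disjoint from $G$, together with a random star in $G$, where $|G|=2^K$. Let $Z$ be the load at the center. Let $W$ be any bounded measurable function of the profiles of groups disjoint from $G$. Then*

$$\mathbb EZ\ \ge\ K-3-40b2^K,\tag{2}$$

$$\mathbb E(Z-W)^+\ \ge\ e^{-14b2^K}\,\mathbb E(K-3-W)^+.\tag{3}$$

*Proof:* Let $X_0=G$, and let $X_j$ be a uniformly random half of $X_{j-1}$ for $1\le j\le K$. Let $\mathcal A_j$ consist of the windows in $G$ that meet $X_j$ and have length $2^k$ with $\max\{0,K-2j\}\le k<K$. Then $\mathcal A_0$ is empty and $\mathcal A_K$ is a random star.

Write $\mathbb E_j$ for expectation over the whole chain and over the mechanism run on $\mathcal A_j$ together with the fixed windows. Let $Z_j$ be the load of the groups in $\mathcal A_j$, averaged over $X_j$. Let $Y_j$ be the load of the groups in $\mathcal A_{j-1}\cap\mathcal A_j$, also averaged over $X_j$. We need three observations.

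First, call $k\ge0$ *new* at step $j$ if $k\in\{K-2j,K-2j+1\}$. Each $k<K$ is new exactly once, and at that step $2^k\le|X_j|=2^{K-j}$. At least $|X_j|-2^k$ windows of this length lie inside $X_j$. Hence, on input $\mathcal A_j$,

$$Z_j\ge Y_j+a_j,\qquad a_j:=\sum_{k\text{ new at }j}\Big(1-\frac{2^k}{|X_j|}\Big).$$

Here $0\le a_j\le2$ and $\sum_ja_j\ge K-\sum_j3\cdot2^{-j}\ge K-3$.

Second, every window of $\mathcal A_{j-1}$ that meets $X_j$ belongs to $\mathcal A_j$. So, on input $\mathcal A_{j-1}$, the conditional mean of $Y_j$ given $X_{j-1}$ and the schedule equals $Z_{j-1}$.

Third, step $j$ removes at most $|X_j|$ windows for each of at most $2(j-1)$ old lengths. It adds at most $2|X_j|$ windows for each of at most two new lengths. The exponent in (1) is therefore at most $c_j:=2b(2j+2)2^{K-j}$ in absolute value, and

$$\sum_jc_j\le12b2^K,\qquad\sum_j(j-1)c_j\le20b2^K.$$

For a fixed chain, neither $Y_j$ nor $W$ involves a group changed at step $j$. Thus (1) gives

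$$\mathbb E_jZ_j\ge a_j+e^{-c_j}\mathbb E_{j-1}Z_{j-1}.$$

Unrolling this recursion and using $e^{-c}\ge1-c$, we obtain

$$\mathbb E_KZ_K\ge\sum_ja_j\Big(1-\sum_{i>j}c_i\Big)\ge K-3-2\sum_i(i-1)c_i,$$

which proves (2).

Similarly, for every real $\zeta$, inequality (1) and Jensen's inequality give

$$\begin{aligned}\mathbb E_j(Z_j+\zeta-W)^+&\ge e^{-c_j}\,\mathbb E_{j-1}(Y_j+a_j+\zeta-W)^+\\&\ge e^{-c_j}\,\mathbb E_{j-1}(Z_{j-1}+a_j+\zeta-W)^+.\end{aligned}$$

Since $Z_0=0$, iteration yields

$$\mathbb E_K(Z_K-W)^+\ge e^{-12b2^K}\mathbb E_0(K-3-W)^+.$$

A star has fewer than $2^K$ windows. One more application of (1) replaces $\mathbb E_0$ by $\mathbb E_K$ at the cost of a factor $e^{-2b2^K}$, which proves (3). ■

We now place many independent stars side by side, in the spirit of packing arguments [8].

**Theorem 6** (Lower bound). *For every $T$ and $P\ge1$, there is a fleet satisfying Assumption 1 with the following property. For every $\epsilon\ge0$ and every mechanism that is ε-JDP under energy adjacency, some demand vector has $P^*=P$ and*

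$$\mathbb E\Big\|\sum_ir_i\Big\|_\infty\ge\big(\log_2(1+\Lambda(\epsilon P))-10\big)P.$$

*For $\epsilon=0$, the right side can be replaced by $(\log_2T-1)P$.*

*Proof:* Suppose first that $\epsilon=0$. By (1), a group has the same expected profile in every input in which it is active. Choose $x$ uniformly from $(0,T]$ and activate all windows containing it. By Lemma 3, $P^*=P$. The expected load at $x$ is the number of windows divided by $T$. Write $T=2^{K+f}$ with $K$ an integer and $0\le f<1$. This load is

$$\frac1T\sum_{k=0}^K(T-2^k+1)\ge K+1-2^{1-f}\ge\log_2T-1,$$

since $2^{1-f}\le2-f$.

Now let $\epsilon>0$, $\Lambda=\Lambda(b)$ and $v=b\Lambda=\ln(1+bT)$. The claim is trivial if $\Lambda\le1023$. Otherwise choose $K$ with $\Lambda/56<2^K\le\Lambda/28$, and put $p=e^{-14b2^K}\ge e^{-v/2}$.

The horizon contains disjoint intervals $G_0,\dots,G_m$ of length $2^K$ with

$$m\ge28T/\Lambda-2\ge26T/\Lambda=26(e^v-1)/v.$$

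Consequently,

$$pm\ge26\,\frac{\sinh(v/2)}{v/2}\ge26+v^2.\tag{4}$$

Let $K_0$ be the largest integer in $[0,K]$ with $b2^{K_0}\le1$, or zero if there is none. If $K_0<K$, then $2^{K-K_0}<2b2^K\le v$. So $K-K_0\le v$ in every case.

Activate independent random stars in $G_1,\dots,G_m$. If $K_0\ge1$, activate one more in a subinterval of $G_0$ of length $2^{K_0}$. By Lemma 3, applied to each star, every resulting input has $P^*=P$.

Let $W_j$ be the maximum load on $G_0\cup\dots\cup G_j$. Conditioning on the other centers and applying (2) gives $\mathbb EW_0\ge K_0-43$, which also holds when $K_0=0$. Applying (3) to $G_j$ in the same way, with $W=W_{j-1}$, gives

$$\mathbb EW_j\ge\mathbb EW_{j-1}+p\,(K-3-\mathbb EW_{j-1}).$$

By (4),

$$K-3-\mathbb EW_m\le(1-p)^m(v+40)\le(v+40)e^{-26-v^2}\le1.$$

Thus $\mathbb EW_m\ge K-4>\log_2\Lambda-9.81\ge\log_2(1+\Lambda)-10$. Some choice of centers attains this bound. ■

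**Remark 7.** Logarithmic dependence on $1/\epsilon$ is impossible without contiguous windows. Take a group for every *pair* of slots in $(0,L]$, and let $\mathcal A_x$ consist of the pairs containing $x$. Then $P^*\le P$ and $|\mathcal A_x\triangle\mathcal A_t|\le2L$. By (1), the expected load of group $\{x,t\}$ at $x$ under $\mathcal A_x$, plus its expected load at $t$ under $\mathcal A_t$, is at least $e^{-4bL}$. Summing over pairs shows that some $\mathcal A_x$ has expected peak at least $e^{-4bL}(L-1)P/2$. The ratio is therefore $\Omega(\min\{T,1/b\})$.

## IV. A matching jointly private mechanism

Users with short windows will charge without coordination, at a cost of one multiple of $P^*$ per doubling of the window length. All users with long windows will be coordinated through one noisy histogram, at a total cost of $O(P^*)$. The dividing length is chosen privately.

For a user $(I,\rho,E)$, write $\ell=|I|$ for the window length, $d=E/\rho$ for the charging time at full rate, and $s=\ell-d$ for the slack.

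### A. Charging without coordination

**Definition 8** (Local profile). For $x\in I$, let $R(x)=\max_{t\in I}|x-t|$. If $\ell\ge2$ and $d\le(\ell-1)\ln2$, the *local profile* is

$$r(x)=\frac{E}{\omega R(x)}\quad(x\in I),\qquad\omega=\sum_{t\in I}\frac1{R(t)},$$

and zero outside $I$. Otherwise it is the flat profile $(E/\ell)\mathbf 1_I$.

**Lemma 9.** *The local profile is feasible, and its entries are at most $3E/\ell$. For any integer $L\ge1$, the local profiles of all users with $\ell\le L$ have combined peak at most $(\log_2L+2)P^*$.*

*Proof:* Let $\alpha=1/(2\ln2)$. Define $\kappa(0)=3\alpha/2$ and $\kappa(j)=\alpha/j$ for integers $j\ge1$, and interpolate linearly. Then $\kappa$ is convex and decreasing, and $\kappa(u)\ge\alpha/u$ for $u\ge1$. Besides feasibility, we show that for *every* feasible profile $y$ of the user,

$$r(x)\le\sum_{t\in I}\kappa(|x-t|)\,y(t)\qquad(x\in I).\tag{5}$$

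Consider the first case of Definition 8, and put $m=\lfloor\ell/2\rfloor$. For either parity of $\ell$,

$$\omega=2\sum_{j=m}^{2m-1}\frac1j\ge2\ln2.$$

Hence $r(x)\le E\kappa(R(x))$, which implies (5). Since $R(x)\ge(\ell-1)/2$, we also have

$$r(x)\le\frac{E}{(\ell-1)\ln2}\le\min\{\rho,\,3E/\ell\}.$$

The flat profile is always feasible. If $\ell=1$, then (5) follows from $\kappa(0)>1$. It remains to treat $\ell\ge2$ and $d>(\ell-1)\ln2$.

Rank the slots of $I$ by decreasing distance from $x$. The slot of rank $j$ is at distance at most $\ell-j$. The distribution $y/E$ gives each slot probability at most $1/d$, so its mean rank is at least

$$\sum_{j\ge0}(1-j/d)^+\ge\frac12+\int_0^\infty(1-u/d)^+du=\frac{d+1}2,$$

by the trapezoid inequality for convex functions. Its mean distance from $x$ is therefore at most

$$\ell-\frac{d+1}2<\Big(1-\frac{\ln2}2\Big)\ell<\alpha\ell.$$

By Jensen's inequality and $\alpha\ell\ge1$, the right side of (5) is at least $E\kappa(\alpha\ell)\ge E/\ell$. This proves (5).

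Finally, take the profiles $y$ from an optimal schedule, and sum (5) over the users with $x\in I$ and $\ell\le L$. Since $\sum_{j<L}1/j\le\ln L+0.58$, their load at $x$ is at most

$$P^*\Big(\frac{3\alpha}2+2\alpha\sum_{j=1}^{L-1}\frac1j\Big)\le(\log_2L+2)P^*.\qquad■$$

### B. Coordinating the long windows

Append unused slots so that $T$ is a power of two. Fix a power of two $L\le T$, and put $h=\log_2(2T/L)$. A *block* is a dyadic interval of length $L$. A user is *long* if $\ell>4L$.

A noisy histogram over all possible windows would place too much noise in each slot. We therefore express every long user through a small dictionary. The division into loose and tight users, and the idea that giving up a constant fraction of the slack costs only a constant factor, come from machine minimization [2], [3], [12].

Call a nonempty interval $J$ *anchored* if it is an initial or final segment of a dyadic interval of length less than $2|J|$. Every interval $(u,v]$ splits into at most two anchored intervals. To see this, cut at the integer $w\in[u,v]$ divisible by the highest power of two, regarding zero as divisible by all powers. If $w\ne0$ and that power is $2^e$, then $w\pm2^e\notin[u,v]$, so both pieces are shorter than $2^e$ and hence anchored. Any power of two dividing $u$ and $v$ also divides $w$.

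A *template* is a pair $\tau=(J,m)$, with $J\subseteq(0,T]$, of one of two kinds:

1) $J$ is dyadic, and $m$ is a power of two with $L\le m\le|J|/2$.
2) For some power of two $g\ge L$, the interval $J=(u,v]$ is anchored, $g$ divides $u$ and $v$, and $m=|J|-(g-L)/2$.

In both cases $J$ is a union of blocks and $L\le m\le|J|$. In the second case, $m\ge(|J|+L)/2$. The profiles of a template form the set

$$Q_\tau=\{z:\ 0\preceq z\preceq\mathbf 1_J/m,\ \mathbf 1^Tz=1\}.$$

Each long user *requests* amounts of at most two templates.

- A *loose* user, with $d\le\ell/8$, takes the leftmost dyadic $J\subseteq I$ with $\ell/4<|J|\le\ell/2$. Let $m$ be the least power of two with $m\ge\max\{d,L\}$. Since $|J|/2$ is such a power, $m\le|J|/2$. The user requests the amount $E$ of $(J,m)$.
- A *tight* user, with $d>\ell/8$, takes the largest power of two $g\le s+L$. Then $L\le g<9\ell/8$ and $s<2g$, and in particular $g\le T$. Round $I$ outward to multiples of $g$, obtaining $\tilde I$, and split $\tilde I$ into at most two anchored pieces. For each piece $J$, the user requests the amount $\rho m$ of $(J,m)$, where $m=|J|-(g-L)/2$.

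Let $N_\tau$ be the total amount requested of $\tau$.

**Lemma 10.** *A long user requests at most $26E$ in total. Given any $z_\tau\in Q_\tau$, let $y$ be the sum of the $z_\tau$ weighted by this user's requests. Restricting $y$ to $I$ and scaling it to total $E$ gives a feasible profile $r\preceq y$.*

*Proof:* For a loose user, $y=Ez_\tau$ is already feasible, because $E/m\le\rho$.

A tight user requests at most $\rho(\ell+2g)\le13\rho\ell/4\le26E$. Moreover $y\preceq\rho\mathbf 1_{\tilde I}$, and the entries of $\rho\mathbf 1_{\tilde I}-y$ sum to at most $\rho(g-L)\le\rho s$. So $y$ has mass at least $\rho\ell-\rho s=E$ on $I$. ■

The next lemma shows that passing to templates costs only a constant factor.

**Lemma 11.** *There are $z_\tau\in Q_\tau$ with $\|\sum_\tau N_\tau z_\tau\|_\infty\le676P^*$.*

*Proof:* Form a network in which template $\tau$ supplies $N_\tau$ and may send at most $N_\tau L/m_\tau$ to each block in $J_\tau$. Each block absorbs at most $676P^*L$. A flow carrying all supplies gives the required profiles, by spreading evenly within blocks. By max-flow min-cut, such a flow exists provided that

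$$\sum_\tau N_\tau\Big(1-\frac{|J_\tau\setminus S|}{m_\tau}\Big)^+\le676P^*|S|\tag{6}$$

for every union of blocks $S$.

We enlarge $S$ by a discrete version of the rising sun construction. Each $x\in S$ in turn claims the 13 smallest unclaimed integers that are at least $x$. In a separate pass, starting afresh, each claims the 13 largest unclaimed integers that are at most $x$. Let $S'\supseteq S$ be the set of integers claimed in either pass. Then $|S'|\le26|S|$, and

$$|H\cap S'|\ge13|H\cap S|\quad\text{for every interval }H\not\subseteq S'.\tag{7}$$

Indeed, pick $t\in H\setminus S'$. Each $x\in H\cap S$ with $x<t$ makes its first-pass claims in $[x,t)$. Each with $x>t$ makes its second-pass claims in $(t,x]$. All these claims are distinct.

In any feasible schedule, a user charges at least $F=\rho(|I\cap S'|-s)^+$ within $S'$. The values $F$ therefore sum to at most $P^*|S'|\le26P^*|S|$. Let $\tilde F$ be the user's contribution to the left side of (6). It suffices to prove $\tilde F\le26F$.

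If $I\subseteq S'$, then $F=E$ and Lemma 10 applies. Suppose that $I\not\subseteq S'$.

For a loose user, (7) gives $|J\cap S|\le\ell/13<|J|/2$. Hence $|J\setminus S|>m$ and $\tilde F=0$.

For a tight user, put $q=|\tilde I\cap S|$. Summing over the pieces of $\tilde I$,

$$\tilde F=\rho\sum_J\Big(|J\cap S|-\frac{g-L}2\Big)^+\le\rho q.$$

If $\tilde F>0$, then $q>(g-L)/2$. Also $q\ge L$, since $\tilde I\cap S$ is a nonempty union of blocks. Thus $g<3q$. Applying (7) to $\tilde I$ gives

$$|I\cap S'|-s\ge13q-2g-2g\ge q,$$

so $F\ge\rho q\ge\tilde F$. ■

**Lemma 12.** *Let $\hat N_\tau=(N_\tau+w_\tau)^+$, with independent $w_\tau\sim\mathrm{Lap}(\sigma)$. Let $(\hat z_\tau)$ minimize $\|\sum_\tau\hat N_\tau z_\tau\|_\infty$ over $z_\tau\in Q_\tau$, and serve the long users from $(\hat z_\tau)$ as in Lemma 10. Their peak $B$ satisfies*

$$\mathbb EB\le676P^*+76\sigma h/L,\qquad\text{and always}\quad B\le13\cdot2^hP^*.$$

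*Proof:* By Lemma 10, $B\le\|\sum_\tau N_\tau\hat z_\tau\|_\infty$. This is at most $\sum_\tau N_\tau/L\le26TP^*/L$, which is the second claim.

Put $\xi(t)=\sum_{\tau:\,t\in J_\tau}|w_\tau|/m_\tau$. For any template profiles, replacing $N$ by $\hat N$ changes the load at $t$ by at most $\xi(t)$. Comparing $\hat z$ with the profiles of Lemma 11 gives

$$B\le676P^*+2\|\xi\|_\infty.$$

A slot $t$ lies in $h$ dyadic intervals $H\subseteq(0,T]$ of length at least $L$. For each such $H$, the templates of the first kind with $J=H$ contribute at most $2/L$ to $\sum1/m_\tau$. For each $g$, at most $2|H|/g$ templates of the second kind are anchored in $H$. Each has $m\ge|H|/4$, so together they contribute at most $8/g$. Summing over $g$ and $H$ gives

$$\sum_{\tau:\,t\in J_\tau}\frac1{m_\tau}\le\frac{18h}L.$$

For $0\le\theta\le1/2$, we have $\mathbb Ee^{\theta|w_\tau|/\sigma}=(1-\theta)^{-1}\le e^{2\theta}$. Taking $\theta=L/(2m_\tau)$ and using independence, we obtain $\mathbb Ee^{L\xi(t)/(2\sigma)}\le e^{18h}$. Since $\xi$ is constant on each of the $T/L$ blocks, Jensen's inequality gives

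$$\mathbb E\|\xi\|_\infty\le\frac{2\sigma}L\big(18h+\ln(T/L)\big)\le\frac{38\sigma h}L.\qquad■$$

### C. Choosing the dividing length

The best dividing length is about $\Lambda(\epsilon P^*)$, but $P^*$ may be far too small to estimate privately. We instead look for the shortest window length at which demand is visible above the noise.

For $k\ge0$ with $8\cdot2^k\le T$, let *class $k$* consist of the users with $4\cdot2^k<\ell\le8\cdot2^k$. Put

$$h_k=\log_2(2T/2^k),\qquad V_k=\max_t\sum_{i\text{ in class }k,\ t\in I_i}E_i.$$

The class-$k$ windows through one slot cover fewer than $2^{k+4}$ slots, so

$$V_k\le2^{k+4}P^*.\tag{8}$$

By Lemma 9, the local profiles of class $k$ have peak at most $V_k/2^k$.

---

**Algorithm 1** Jointly private peak minimization.

**Input:** $\{(I_i,\rho_i,E_i)\}_{i=1}^n$ and $\epsilon\ge0$. **Output:** $\{r_i\}_{i=1}^n$.

1) If $\epsilon=0$, give every user the local profile and stop.
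2) Draw independent $u_k\sim\mathrm{Lap}(4/\epsilon)$. Let $\hat k$ be the least class with $V_k+u_k>2^{17}h_k/\epsilon$. If there is none, give every user the local profile and stop.
3) Set $L=2^{\hat k}$. Give the local profile to every user with $\ell\le4L$.
4) Serve the remaining users as in Lemma 12, with $\sigma=104/\epsilon$.

---

**Proposition 13.** *Algorithm 1 returns a feasible schedule, runs in time polynomial in $n$ and $T$, and is ε-JDP under full adjacency.*

*Proof:* Feasibility follows from Lemmas 9 and 10. There are polynomially many templates, and step 4 solves one linear program.

Privacy is immediate for $\epsilon=0$. For $\epsilon>0$, replacing one specification changes $(V_k)$ by at most $2$ in $\ell_1$-norm. For fixed $L$, it changes $(N_\tau)$ by at most $52$, by Lemma 10. The message $(\hat k,\hat N)$ is thus a composition of two $\epsilon/2$-differentially private steps. Each profile depends only on this message and the user's own specification, so the billboard lemma applies. ■

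**Theorem 14** (Upper bound). *On every input satisfying Assumption 1, Algorithm 1 achieves*

$$\mathbb E\Big\|\sum_ir_i\Big\|_\infty\le\big(\log_2(1+\Lambda(\epsilon P^*))+706\big)P^*.$$

*For $\epsilon=0$ it is deterministic, and its peak is at most $(\log_2T+2)P^*$.*

*Proof:* The case $\epsilon=0$ is Lemma 9 for the original horizon. Assume $\epsilon,P^*>0$, and let $\Lambda=\Lambda(\epsilon P^*)$. Padding the horizon at most doubles $\Lambda$, so it suffices to obtain the constant $705$ for the padded horizon.

*Users served in step 4.* Call class $k$ *heavy* if $V_k\ge2^{16}h_k/\epsilon$. For such $k$, inequality (8) gives $h_k/(\epsilon2^k)\le2^{-12}P^*$. Since $76\cdot104<2^{13}$, Lemma 12 bounds the expected peak of these users, conditional on $\hat k=k$, by $678P^*$.

If $k$ is not heavy, then

$$\mathbb P(\hat k=k)\le\mathbb P(u_k>2^{16}h_k/\epsilon)\le e^{-2^{14}h_k}.$$

By the second bound of Lemma 12, all such classes together contribute at most $\sum_{h\ge1}13\cdot2^he^{-2^{14}h}P^*\le P^*$. The expected peak from step 4 is therefore at most $679P^*$.

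*Users given the local profile.* Let $k^*\ge0$ be the least integer with $2^{k^*}\ge2^{20}\Lambda$. By Lemma 9, those with $\ell\le4\cdot2^{k^*}$ contribute at most

$$(k^*+4)P^*\le(\log_2(1+\Lambda)+25)P^*.$$

Every other such user belongs to a class $k\ge k^*$ that failed the test in step 2, and for that class $V_k\le2^{17}h_k/\epsilon+|u_k|$. The expected peak of these users is at most

$$\sum_{\text{classes }k\ge k^*}\frac{(2^{17}+4)h_k}{\epsilon2^k}.\tag{9}$$

Put $v=\epsilon P^*\Lambda$, so that $T/\Lambda=(e^v-1)/v$. If the sum (9) is nonempty, then $T/\Lambda\ge2^{20}$. This forces $v\ge1$, and hence

$$h_{k^*}\le1+\log_2(T/\Lambda)\le3v.$$

As $h_k$ decreases in $k$, the sum (9) is at most

$$\frac{2(2^{17}+4)\cdot3v}{\epsilon\,2^{20}\Lambda}\le P^*.$$

Adding the three contributions gives the constant $679+25+1=705$. ■

### D. Tradeoffs between privacy and peak load

Theorems 6 and 14 determine the optimal worst-case ratio, under Assumption 1 and for $P^*\ge E_{\max}$, in terms of $T$ and $b=\epsilon P^*/E_{\max}$ alone.

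| Privacy level | Optimal ratio |
|---|---|
| $b=0$ | between $\log_2T-1$ and $\log_2T+2$ |
| $0<b\le1/T$ | $\log_2T\pm O(1)$ |
| $1/T\le b\le\ln T$ | $\log_2(1/b)+\log_2\ln(1+bT)\pm O(1)$ |
| $b\ge\ln T$ | $\Theta(1)$ |

Halving ε halves the privacy term in the truthfulness bound of [7], and it adds at most one optimal peak to the guarantee of Theorem 14. Once $b\le1/T$, coordination improves the worst-case ratio by at most an additive constant. Protecting windows and rates, in addition to demands, also costs at most an additive constant.

**Remark 15.** The shape of the local profile matters. Fix a middle slot $x$. For each slot $t$, take a user with unit demand and unit rate whose window runs between $x$ and $t$. Then $P^*=1$, whereas flat charging puts the load

$$\sum_t\frac1{|t-x|+1}=2\ln T-O(1)$$

at $x$. This exceeds the optimal guarantee by a factor tending to $2\ln2\approx1.39$.

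## V. Conclusions and future work

For interval windows with constant rate limits and $P^*\ge E_{\max}$, we have determined the price of pure joint differential privacy for expected peak load, up to an additive constant, at every privacy level. Privacy prevents coordination on time scales shorter than about $\Lambda$ slots, and each doubling of length below that scale costs one optimal peak.

Several questions remain. We have not optimized the constant $706$, and for practical horizons the bound $\log_2T+2$ is the smaller one. Our results do not describe how the ratio approaches one when $b\gg\ln T$, and the lower bound does not cover $P^*<E_{\max}$ or $(\epsilon,\delta)$-privacy. Finally, the lower bound constrains private mediators only. Mediators that obtain truthfulness by other means may avoid it.
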